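# Correlation Clustering Without Breaking Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlation clustering asks for a partition of a signed graph that contradicts as few signs as possible. Algorithms with small approximation ratios break symmetry, through random choices or through vertex names. The agreement algorithm of Cohen-Addad et al. (ICML 2021) does not: its output depends only on the structure of the graph. Its known guarantees, however, are in the hundreds. We ask how much this property has to cost. We give a deterministic, isomorphism-invariant, polynomial-time 2.65-approximation. We also show that no invariant algorithm, whatever its running time, achieves a ratio below $1+\sqrt2\approx2.414$, and that $1+\sqrt2$ is the exact price of symmetry on vertex-transitive graphs. For cluster deletion we obtain an invariant polynomial-time algorithm with the optimal ratio 2.

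## 1 Introduction

A clustering is meant to describe the data, so one would like it not to depend on how the data were listed. We study this requirement for *correlation clustering*, introduced by Bansal, Blum and Chawla [4]. Each pair of vertices is labeled "+" or "−", and a partition pays for every "+" pair it separates and every "−" pair it keeps together.

The approximability of this problem has been studied intensively. The Pivot algorithm has ratio 3 [2], and rounding the metric linear program gives 2.06 [8]. The stronger cluster LP gives $1.485+\varepsilon$ [5], and recent preprints reach 1.387 [10] and slightly below $4/3$ [3]. In the *cluster deletion* variant, no cluster may contain a "−" pair. There the ratio 2 of [20] is optimal under the Unique Games Conjecture (see [7] and, independently, [1]).

All these algorithms choose among vertices or sets that the input may not distinguish. A new random seed, or a new numbering of the vertices, can produce different clusters. An exception is the algorithm of Cohen-Addad, Lattanzi, Mitrović, Norouzi-Fard, Parotsidis and Tarnawski [9], designed for parallel computation. It deletes edges by comparing neighborhoods and returns the remaining connected components. When the comparisons are exact, it makes no choices at all. Its analysis gives a ratio of about 701, which Cao, Li and Ye [6] lowered to $359+\varepsilon$. We know of no better published guarantee for an algorithm with this property. This raises a question: *How well can correlation clustering be approximated without breaking symmetry?*

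**The invariant model.** A deterministic algorithm is *invariant* if every isomorphism $G\to G'$ maps its output on $G$ to its output on $G'$. A clustering of $G$ is *symmetric* if every automorphism of $G$ maps clusters to clusters. Invariant algorithms return symmetric clusterings. The *price of symmetry* is the supremum, over instances with positive optimum, of the cost of the best symmetric clustering divided by the optimum.

Computing a canonical labeling first does not make an algorithm invariant, since that labeling is determined only up to automorphisms. The model also differs from symmetric approximation in logic [19], where the task is to estimate the optimal value.

**Our contribution.** Our main result is an invariant algorithm with a better ratio than Pivot.

**Theorem 1.1.** *There is an invariant polynomial-time $2.65$-approximation algorithm for correlation clustering.*

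This is within 10% of the best possible, even with unlimited running time.

**Theorem 1.2.** *The price of symmetry on vertex-transitive graphs is exactly $1+\sqrt2$. In particular, no invariant algorithm has ratio below $1+\sqrt2$.*

For cluster deletion we settle the question on all graphs.

**Theorem 1.3.** *There is an invariant polynomial-time $2$-approximation algorithm for cluster deletion, and no invariant algorithm has a smaller ratio.*

Our algorithms are sequential, and we do not optimize their running time.

**Techniques and Roadmap.** We replace the agreement threshold by an optimization problem: find a clique maximizing its size plus the size of its common neighborhood. The minimal optimal cliques, called atoms, are pairwise disjoint, so all of them can be selected at once. This uncrossing idea comes from the connectivity theory of Mader [15] and Watkins [21] and from Hamidoune's isoperimetric method [12]. These atoms are not the atoms of the preclustering literature.

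In a graph that is not vertex-transitive, the atoms may cover only a few vertices. We therefore lower the weights of their vertices slowly and recompute. We round the resulting sequence with one coin per step, in the spirit of Kleinberg and Tardos [13]. The coins belong to steps rather than vertices, so they break no symmetry. Our main technical result, Lemma 3.5, bounds the expected number of cut edges in every edge set by the size of its boundary. Applying it at two scales to an LP solution gives Theorem 1.1.

Section 3 states the algorithm, Section 3.1 analyzes it, and Section 3.2 implements it. Section 3.3 treats cluster deletion, and Section 4 treats vertex-transitive graphs.

## 2 Preliminaries

An instance is a graph $G=(V,E)$ on $n$ vertices. Its edges are the "+" pairs and its non-edges are the "−" pairs. We write $\operatorname{cost}(P)$ for the number of disagreements of a partition $P$, and $\mathrm{OPT}$ for the minimum. The *metric LP* minimizes
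$$\sum_{e\in E}x_e+\sum_{e\notin E}(1-x_e)$$
over all $x\in[0,1]^{\binom V2}$ satisfying the triangle inequality. Its value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

Throughout, $x$ is the optimal solution of minimum Euclidean norm. It is unique by strict convexity, so isomorphisms preserve it.

**Notation.** We work with auxiliary graphs $T$ on $V$, identified with their edge sets. In such a graph, $N(u)$ is the closed neighborhood of $u$, and we regard every vertex as adjacent to itself. Edges always have distinct endpoints. For nonempty $A\subseteq V$, let $\Gamma(A)=\bigcap_{a\in A}N(a)$.

A *clique partition* $P$ is a partition of $V$ into cliques of $T$, and $\operatorname{cut}(P)$ is the set of edges of $T$ that it separates. Two edges $uv,uh$ form an *open wedge* if $v$ and $h$ are not adjacent. The *boundary* $\partial S$ of $S\subseteq T$ is the set of edges that form an open wedge with some edge of $S$.

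We write $w(A)=\sum_{a\in A}w(a)$ and $y_+=\max(y,0)$, and we fix
$$\delta=10^{-3},\qquad \varepsilon=\delta/(2n^2),\qquad M=\varepsilon^{-2}+1.$$

## 3 Algorithm

Our building blocks are cliques whose members have nearly the same neighbors. Adding a vertex to a clique is worthwhile if it outweighs the common neighbors that are lost.

**Definition 3.1 (Atom).** Let $w:V\to\mathbb R_{\ge0}$ have nonempty support $W$. Put
$$f_w(A)=w(A)+w(\Gamma(A)),$$
and let $\mu$ be the maximum of $f_w$ over the nonempty cliques contained in $W$. An *atom* is an inclusion-minimal such clique with value $\mu$.

Fact 3.2 below shows that atoms are disjoint. The following subroutine takes a graph $T$ and edge costs $a$, and returns a clique partition.

> **Algorithm 1: Split$(T,a)$**
>
> 1. Set $w_1\equiv1$. For $t=1,2,\dots$, while $w_t\ne0$, let $\mathcal K_t$ be the family of all atoms for $w_t$. Their vertices are *hit* at step $t$. If $v$ has now been hit $j$ times in total, set $w_{t+1}(v)=(1-\varepsilon)^j$ when $j<M$, and $w_{t+1}(v)=0$ when $j=M$.
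> 2. Define a random clique partition $R$ as follows. Each step has an independent *public coin* that shows heads with probability $\varepsilon$. Go through the steps in order. On heads, for each $K\in\mathcal K_t$, the still unclustered vertices of $K$, if any, form a cluster. Vertices left at the end become singletons.
> 3. Fix the public coins in order, each time minimizing the conditional expectation of $a(\operatorname{cut}(R))$ and choosing tails in a tie. Return the resulting partition.

The returned partition $P$ satisfies
$$a(\operatorname{cut}(P))\le\mathbb E\,a(\operatorname{cut}(R)).\tag{1}$$

> **Algorithm 2: Invariant-Clustering$(G)$**
>
> 1. Compute $x$.
> 2. For each $r\in(0,1]$ that equals $1$, some $x_e$, or some $2x_e$:
>    - Let $T_1=\{e:x_e<r\}$ and $P_1=\text{Split}(T_1,(1-2x/r)_+)$.
>    - Let $T_2$ consist of the pairs $e$ inside clusters of $P_1$ with $x_e<r/2$, and let $P_2=\text{Split}(T_2,(1-4x/r)_+)$.
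> 3. Return the cheapest partition found. In a tie, prefer the smaller $r$, and then $P_1$.

### 3.1 Analysis

The analysis has two parts. We first bound the edges cut by Split on an arbitrary graph $T$. We then charge the cost of Algorithm 2 to the LP, one pair at a time.

#### 3.1.1 Properties of Split

If $A\cap B\neq\emptyset$, then $\Gamma(A\cup B)=\Gamma(A)\cap\Gamma(B)$ and $\Gamma(A\cap B)\supseteq\Gamma(A)\cup\Gamma(B)$. Hence $f_w$ is supermodular on such pairs:
$$f_w(A\cap B)+f_w(A\cup B)\ge f_w(A)+f_w(B).\tag{2}$$

**Fact 3.2.** *Let $u\in W$ and $u\in A\subseteq N(u)$.*

1. *There is a clique $A'$ with $u\in A'\subseteq A\cap W$ and $f_w(A')\ge f_w(A)$. In particular, $f_w(A)\le\mu$.*
2. *If $K$ is an atom containing $u$, then $f_w(A\cap K)\ge f_w(A)$.*
3. *At most one atom contains $u$.*

*Proof.* (1) Replacing $A$ by $A\cap W$ does not decrease $f_w$, so assume $A\subseteq W$. Let $B=\Gamma(A)$ and $A'=A\cap B$. Then $A'$ is a clique containing $u$, and $\Gamma(A')\supseteq A\cup B$. Thus
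$$f_w(A')\ge w(A\cap B)+w(A\cup B)=f_w(A).$$

(2) Since $A\cup K\subseteq N(u)$, part 1 gives $f_w(A\cup K)\le\mu=f_w(K)$. Now apply inequality (2).

(3) If atoms $K,K'$ contain $u$, part 2 gives $f_w(K\cap K')\ge\mu$. By minimality, $K=K\cap K'=K'$. ∎

Write $K_t(u)$ for the atom containing $u$ when $u$ is hit at step $t$. Every vertex is hit exactly $M$ times, so there are at most $nM$ steps.

We compare $R$ with a second experiment, used only in the analysis. Each vertex $v$ tosses an independent *private coin* at each of its hits, again with heads probability $\varepsilon$. Let $\tau_v$ be the step of its first head, or of its last hit if it gets no head. The $\tau_v$ are independent. Since $(1-\varepsilon)^{M-1}\le\varepsilon$, we have
$$\Pr[\tau_v\ge t]=w_t(v),\qquad \Pr[\tau_v=t]=w_t(v)-w_{t+1}(v)\le\varepsilon.$$
In particular, $\Pr[\tau_u=\tau_v]\le\varepsilon$ for $u\ne v$.

Let $F_{uv}$ be the event that $\tau_u\le\tau_v$ and that $v\in K_j(u)$ at every step $j\in[\tau_u,\tau_v]$ at which $u$ is hit.

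**Lemma 3.3.** *If $u\in A\subseteq N(u)$, then*
$$\sum_{v\in A\setminus\{u\}}\Pr[\tau_u\le\tau_v]-\sum_{h\in N(u)\setminus\Gamma(A)}\Pr[\tau_u\le\tau_h]\ \le\sum_{v\in A\setminus\{u\}}\Pr[F_{uv}].$$

*Proof.* We prove the inequality conditioned on $\tau_u=t$. For $u\in X\subseteq N(u)$, define
$$b_s(X)=w_s(X\setminus\{u\})-w_s(N(u)\setminus\Gamma(X))=f_{w_s}(X)-f_{w_s}(\{u\}).$$
By independence, the conditioned left-hand side equals $b_t(A)$.

Set $A_{t-1}=A$. For $s\ge t$, let $A_s=A_{s-1}\cap K_s(u)$ if $u$ is hit at step $s$, and $A_s=A_{s-1}$ otherwise. Fact 3.2(2) and $w_s\ge w_{s+1}$ give
$$b_s(A_{s-1})\le b_s(A_s)\le(w_s-w_{s+1})(A_s\setminus\{u\})+b_{s+1}(A_s).$$
The weights are zero after the last step, so telescoping yields
$$b_t(A)\le\sum_{s\ge t}\ \sum_{v\in A_s\setminus\{u\}}\Pr[\tau_v=s]=\sum_{v\in A\setminus\{u\}}\Pr[F_{uv}\mid\tau_u=t].\qquad∎$$

We now return to the public coins.

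**Lemma 3.4.** *For distinct vertices $u,v$,*
$$\Pr[F_{uv}]+\Pr[F_{vu}]\le\Pr[u,v\text{ share a cluster of }R]+3\varepsilon.$$

*Proof.* Call a step *relevant* if it hits $u$ or $v$, and *joint* if one of its atoms contains both. The two vertices share a cluster of $R$ exactly when the first relevant step with a public head exists and is joint.

A *run* is a maximal block of joint steps that are consecutive among the relevant steps. For a run $I$, let $j$ be the next relevant step, which is not joint. Write $\{u,v\}=\{u',v'\}$ so that $j$ hits $u'$. If there is no such step, name the two vertices arbitrarily. Let $D_I$ be the event that all private coins of $u$ and $v$ before $I$ show tails and that $v'$ tosses a private head during $I$.

Suppose that $F_{uv}\cup F_{vu}$ occurs and that both vertices toss at least one private head. We claim that some $D_I$ occurs. The step $t=\min(\tau_u,\tau_v)$ is joint, so it lies in a run $I$, and the private coins of both vertices before $I$ show tails. If $\tau_{v'}\notin I$, then $j$ exists and $\tau_{u'}=t<j\le\tau_{v'}$. The event that occurs must then be $F_{u'v'}$. This forces $v'\in K_j(u')$, although $j$ is not joint. Hence $\tau_{v'}\in I$, which proves the claim.

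The event $F_{uv}\cap F_{vu}$ implies $\tau_u=\tau_v$, and each vertex gets no head with probability at most $\varepsilon$. Therefore
$$\Pr[F_{uv}]+\Pr[F_{vu}]\le\sum_I\Pr[D_I]+3\varepsilon.$$
If $u$ and $v$ are hit $k_u$ and $k_v$ times before $I$, then
$$\Pr[D_I]=(1-\varepsilon)^{k_u+k_v}\left(1-(1-\varepsilon)^{|I|}\right).$$
At most $k_u+k_v$ relevant steps precede $I$. So $\Pr[D_I]$ is at most the probability that the first relevant public head falls in $I$. Summing over the runs completes the proof. ∎

The two lemmas give the key property of Split. Note that the distribution of $R$ does not depend on the set $S$ below.

**Lemma 3.5.** *For every $S\subseteq T$, we have $\mathbb E\,|S\cap\operatorname{cut}(R)|\le|\partial S|+\delta$.*

*Proof.* Sum Lemma 3.3 over all $u$, with $A=\{u\}\cup\{v:uv\in S\}$. Each edge $uv\in S$ contributes $\Pr[\tau_u\le\tau_v]+\Pr[\tau_v\le\tau_u]\ge1$ to the first sum. If $h\in N(u)\setminus\Gamma(A)$, then $uh\in\partial S$. Each edge of $\partial S$ contributes at most $1+\varepsilon$ to the second sum, counting both endpoints. By Lemma 3.4,
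$$|S|-(1+\varepsilon)|\partial S|\le\mathbb E\,|S\setminus\operatorname{cut}(R)|+3\varepsilon|S|.$$
Rearrange and use $4\varepsilon\binom n2\le\delta$. ∎

**Corollary 3.6.** *Let $z:T\to[0,1]$ satisfy $z_{uv}+z_{uh}\ge1$ on every open wedge. Then $P=\mathrm{Split}(T,(1-2z)_+)$ satisfies*
$$\sum_{e\in\operatorname{cut}(P)}(1-2z_e)_+\le\sum_{e\in T}(2z_e-1)_++\delta.$$

*Proof.* Choose $s$ uniformly in $(0,1/2)$ and let $S=\{e:z_e\le s\}$. Then $\partial S\subseteq\{e:z_e\ge1-s\}$. An edge lies in $S$ with probability $(1-2z_e)_+$, and in $\partial S$ with probability at most $(2z_e-1)_+$. Average Lemma 3.5 over $s$ and apply (1). ∎

#### 3.1.2 Approximation Guarantee

Define
$$g(z)=\begin{cases}1+(2z-\frac12)_+&0\le z<\frac12,\\ 2z-\frac12&\frac12\le z<1,\\ 0&z\ge1,\end{cases}\qquad\quad \Phi(r)=\sum_{e\in E}\frac{2x_e}r+\sum_{e\notin E}g\!\left(\frac{x_e}r\right).$$

**Lemma 3.7.** *For each $r$ tried by Algorithm 2, $\ \frac12(\operatorname{cost}(P_1)+\operatorname{cost}(P_2))\le\Phi(r)+2\delta$.*

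*Proof.* Let $z=x/r$. By the triangle inequality, Corollary 3.6 applies to $T_1$ with lengths $z$. An open wedge $uv,uh$ of $T_2$ lies in one cluster of $P_1$, so $x_{vh}\ge r/2$. Hence the corollary also applies to $T_2$ with lengths $2z$. Define
$$\alpha_e=(2z_e-1)_+-(1-2z_e)_+\mathbf 1[P_1\text{ separates }e]\quad\text{for }e\in T_1,$$
$$\beta_e=(4z_e-1)_+-(1-4z_e)_+\mathbf 1[P_2\text{ separates }e]\quad\text{for }e\in T_2,$$
and let both be zero elsewhere. Then $\sum_e\alpha_e\ge-\delta$ and $\sum_e\beta_e\ge-\delta$.

Charge each pair $e$ its average cost in $P_1$ and $P_2$, plus $\alpha_e+\beta_e/2$. The left-hand side of the lemma is at most the total charge plus $2\delta$. Since $P_2$ refines $P_1$, the following cases are exhaustive.

| Length | Separated by | Charge if "+" | Charge if "−" |
|---|---|---|---|
| $z\ge1$ | both | $1$ | $0$ |
| $z<1$ | both | $2z$ | $2z-1$ |
| $\frac12\le z<1$ | $P_2$ only | $2z-\frac12$ | $2z-\frac12$ |
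| $z<\frac12$ | $P_2$ only | $2z$ | $2z$ |
| $z<\frac12$ | neither | $(2z-\frac12)_+$ | $1+(2z-\frac12)_+$ |

Every "+" charge is at most $2z$, and every "−" charge is at most $g(z)$. ∎

**Lemma 3.8.** *Let $c=1/(2^{5/4}-2)=2.6426\ldots$. Some $r$ tried by Algorithm 2 has $\Phi(r)\le c\cdot\mathrm{LP}$.*

*Proof.* The tried values divide $(0,1]$ into intervals of the form $(r',r'']$. Within each interval, none of the conditions $x_e<r$ and $2x_e<r$ changes. Since $g$ is nondecreasing on each of its three pieces, $\Phi$ is nonincreasing on the interval. So it suffices to find any $r\in(0,1]$ with $\Phi(r)\le c\cdot\mathrm{LP}$.

Let $r_0=2^{-3/4}$, and draw $r$ from $[r_0,1]$ with density $\frac{2c}3r^{-4/3}$. For $y\in[r_0,1]$,
$$\Pr[r>y]=2c\,(y^{-1/3}-1),\qquad\mathbb E\left[\tfrac2r\mathbf 1[r>y]\right]=c\,(y^{-4/3}-1).$$
At $y=r_0$ these equal $1$ and $c$. Thus the density is normalized, and a "+" pair of LP length $y$ contributes $cy$ to $\mathbb E\,\Phi(r)$. It remains to check that $\mathbb E\,g(y/r)\le c(1-y)$.

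- If $r_0\le y\le1$, the expectation is $c(y^{-1/3}-y)-c(y^{-1/3}-1)=c(1-y)$.
- If $\frac12\le y<r_0$, it is $cy-\frac12\le cr_0-\frac12=c(1-r_0)\le c(1-y)$.
- If $0.4\le y<\frac12$, it is $cy-\frac12+\Pr[r>2y]$. Since $\Pr[r>0.8]<0.41$, this is at most $cy\le c(1-y)$.
- If $y<0.4$, it is at most $\frac32<0.6c\le c(1-y)$.

Hence $\mathbb E\,\Phi(r)\le c\cdot\mathrm{LP}$. ∎

**Theorem 3.9.** *Algorithm 2 is a $2.65$-approximation.*

*Proof.* By Lemmas 3.7 and 3.8, its cost is at most $c\cdot\mathrm{OPT}+2\delta$. If $\mathrm{OPT}=0$, the cost is zero because it is an integer. Otherwise it is at most $(c+2\delta)\mathrm{OPT}<2.65\cdot\mathrm{OPT}$. ∎

The next example shows that little room is left.

**Proposition 3.10.** *For every $\gamma<1+\sqrt2$ there is a vertex-transitive graph on which every symmetric clustering costs more than $\gamma\cdot\mathrm{OPT}$.*

*Proof.* Let $p>4k$ be prime, and join two elements of $\mathbb Z_p$ when their cyclic distance is at most $k$. Rotations are automorphisms, so all clusters of a symmetric clustering have the same size, which divides $p$. The singletons cost $pk$, and a single cluster costs $\binom p2-pk\ge pk$.

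Now cut the cycle into $\lceil p/\ell\rceil$ arcs of at most $\ell=\lceil\sqrt2\,k\rceil$ vertices. Each boundary between arcs is crossed by $\binom{k+1}2$ edges, and each arc contains at most $\binom{\ell-k}2$ non-edges. Thus
$$\mathrm{OPT}\le\left\lceil\frac p\ell\right\rceil\left(\binom{k+1}2+\binom{\ell-k}2\right).$$
As $p\to\infty$ and then $k\to\infty$, the ratio of $pk$ to this bound tends to
$$\frac{2\sqrt2}{1+(\sqrt2-1)^2}=1+\sqrt2.\qquad∎$$

### 3.2 Invariant Implementation of Algorithm 2

We use two classical results. Convex quadratic programs with rational data can be solved exactly in polynomial time [14]. A rational submodular function can be minimized in polynomial time from an evaluation oracle [11].

*Proof of Theorem 1.1.* Theorem 3.9 gives the ratio. To compute $x$, solve the LP and then minimize $\|x\|^2$ over its optimal face. There are $O(n^2)$ calls to Split. Each has at most $nM$ steps, and all weights have polynomially many bits.

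*Computing atoms.* For $u\in W$, maximize $f_w$ over the sets $A$ with $u\in A\subseteq N(u)\cap W$. By (2), this is a submodular minimization problem, and its optimal sets are closed under intersection. The smallest one, $K_u$, consists of $u$ and the vertices whose exclusion lowers the maximum. By Fact 3.2(1), $K_u$ is a clique, so $\mu=\max_uf_w(K_u)$. An atom containing $u$ is optimal for $u$, so it contains $K_u$ and therefore equals $K_u$. The atoms are thus the inclusion-minimal members of $\{K_u:f_w(K_u)=\mu\}$.

*Fixing the coins.* The probability that two vertices share a cluster is the sum, over their joint steps, of the probability that this step has the first relevant public head. Each term is an explicit product, also when some coins are already fixed.

*Invariance.* Isomorphisms preserve $x$. By induction on $t$, an isomorphism between two inputs of Split preserves $w_t$ and $\mathcal K_t$. It therefore preserves the conditional expectations, the chosen coins and the output. The final comparison in Algorithm 2 uses only the costs, the values of $r$ and the indices 1 and 2. ∎

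### 3.3 Cluster Deletion

*Proof of Theorem 1.3.* Run Split on $G$ with unit costs. By Section 3.2, this is invariant and takes polynomial time.

Let $S$ be the set of edges inside the cliques of an optimal solution, whose cost is $d=|E\setminus S|$. No two edges of $S$ form an open wedge, so $\partial S\subseteq E\setminus S$. By (1) and Lemma 3.5, the output cuts at most
$$|E\setminus S|+|\partial S|+\delta\le2d+\delta$$
edges. This number is an integer, so it is at most $2d$.

For the lower bound, take the path on three vertices. The optimum is 1, while the only symmetric clique partition consists of singletons and costs 2. ∎

## 4 Vertex-Transitive Graphs

Corollary 3.6 charges all long edges, including those inside clusters. On vertex-transitive graphs it is enough to charge the cut ones, and this closes the gap. The proof uses the standard parametric form of submodular optimization. For prime-order circulants, the resulting bound is close in spirit to Pollard's sumset inequality [17].

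**Lemma 4.1.** *Let a group act transitively on $V$, preserving a graph $T$ and a function $q:T\to\mathbb R$. Suppose that $q_{uv}+q_{uh}\le0$ on every open wedge. Then some clique partition $P$ preserved by the group has $q(\operatorname{cut}(P))\le0$.*

*Proof.* Use unit weights and write $f=f_w$. By transitivity and Fact 3.2(3), the atoms partition $V$. Fix a vertex $u$ with atom $K$, and let $L=\Gamma(K)$ and $d=|N(u)|$.

*A family of partitions.* For $\lambda\in[0,1]$ and $u\in X\subseteq K$, let
$$\nu_X(\lambda)=\max\{\lambda|Y|+|\Gamma(Y)|:\ u\in Y\subseteq X\}.$$
The objective is supermodular, so it has a smallest maximizer $Y_X^\lambda$. Write $K^\lambda=K^\lambda(u)=Y_K^\lambda$, and define $K^\lambda(v)$ in the same way for every vertex $v$.

By transitivity, neither the optimal value nor the size of $K^\lambda(v)$ depends on $v$. If $v\in K^\lambda(u)$, then $K^\lambda(u)$ is optimal for $v$. It therefore contains $K^\lambda(v)$, and the two sets are equal. So these sets form a clique partition $P^\lambda$ preserved by the group.

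The function $\nu_X$ is piecewise linear, with $\nu_X(0)=d$ and slope $|Y_X^\lambda|$ away from its breakpoints. By supermodularity, intersecting $Y_X^\lambda$ with $K^\lambda$ does not lower its value, so $Y_X^\lambda\subseteq X\cap K^\lambda$. Since $f(X)\le\nu_X(1)$ and $\mu=\nu_K(1)$, we obtain
$$f(X)\le d+\int_0^1|X\cap K^\lambda|\,d\lambda,\qquad\mu=d+\int_0^1|K^\lambda|\,d\lambda.\tag{3}$$

*An inequality for cliques.* Let $A$ be a clique containing $u$, and let $B=\Gamma(A)$. We have
$$\begin{aligned}f(A\cap K)&\ge|A\cap K|+|B\cup L|,\\ f(B\cap K)&\ge|B\cap K|+|A\cup L|,\\ \mu&\ge|(A\cap L)\cup K|+|(B\cap L)\cup K|.\end{aligned}$$
In each line, the second set on the right lies in the common neighborhood of the first. The last line also uses Fact 3.2(1). Add the three lines, using $K\subseteq L$ and $|K|+|L|=\mu$, to get
$$|A|+|B|\le f(A\cap K)+f(B\cap K)-\mu.$$
Substitute (3). Since $B$ and $K^\lambda$ are subsets of $N(u)$, the result rearranges to
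$$\int_0^1|A\setminus K^\lambda|\,d\lambda\le\int_0^1|N(u)\setminus(B\cup K^\lambda)|\,d\lambda.\tag{4}$$

*Choosing the partition.* For $t>0$, the set $A=\{u\}\cup\{v:q_{uv}>t\}$ is a clique, and every $h\in N(u)\setminus\Gamma(A)$ has $q_{uh}<-t$. Integrating (4) over $t$ gives
$$\int_0^1\sum_{v\in N(u)\setminus K^\lambda}q_{uv}\,d\lambda\le0.$$
So the inner sum is nonpositive for some $\lambda$. By transitivity, $q(\operatorname{cut}(P^\lambda))$ is $n/2$ times this sum. ∎

*Proof of Theorem 1.2.* Proposition 3.10 gives the lower bound. For the upper bound, let $G$ be vertex-transitive, and put
$$c_0=1+\sqrt2,\qquad\theta=1/\sqrt2,\qquad\rho=2-\sqrt2.$$
Fix $r\in(\theta,1]$ and let $\eta=\rho/r<1$.

Apply Lemma 4.1, with the automorphism group of $G$, to $T_1=\{e:x_e<r\}$ and $q=1-2x/r$. Call the result $P_1$. Let $T_2$ consist of the pairs inside clusters of $P_1$ with $x_e<\rho$. Apply the lemma again to $T_2$ and $q=1-2x/\rho$, obtaining $P_2$. In both cases the wedge condition follows from the triangle inequality, and both partitions are symmetric.

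Charge each pair $1-\eta$ times its cost in $P_1$ plus $\eta$ times its cost in $P_2$. Add $2x_e/r-1$ if it is an edge of $T_1$ cut by $P_1$. Add $\eta(2x_e/\rho-1)$ if it is an edge of $T_2$ cut by $P_2$. The additions have nonnegative sum, so the total charge is at least the cost of the best symmetric clustering. For a pair of LP length $y$, the charges are as follows.

| Length | Separated by | Charge if "+" | Charge if "−" |
|---|---|---|---|
| $y\ge r$ | both | $1$ | $0$ |
| $y<r$ | both | $2y/r$ | $2y/r-1$ |
| $\rho\le y<r$ | $P_2$ only | $\eta$ | $1-\eta$ |
| $y<\rho$ | $P_2$ only | $2y/r$ | $1-2\eta+2y/r$ |
| $y<\rho$ | neither | $0$ | $1$ |

We bound each charge by a function of $y$ and $r$. We then average over $r$ with the probability density $c_0/r^2$ on $(\theta,1]$. Direct integration gives
$$\mathbb E[2/r]=c_0,\qquad\mathbb E\left[(2y'/r-1)\mathbf 1[r>y']\right]=c_0(1-y')\quad\text{for }\theta\le y'\le1.$$

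- A "+" pair is charged at most $2y/r$, which averages to $c_0y$.
- A "−" pair with $y<\rho$ is charged at most $1=c_0(1-\rho)\le c_0(1-y)$.
- For a "−" pair with $y\ge\rho$, let $y'=\max(y,\theta)$. Since $2\theta+\rho=2\ge2r$, we have $1-\eta\le2\theta/r-1$. The charge is therefore at most $(2y'/r-1)\mathbf 1[r>y']$, which averages to $c_0(1-y')\le c_0(1-y)$.

Hence the best symmetric clustering costs at most $(1+\sqrt2)\,\mathrm{LP}\le(1+\sqrt2)\,\mathrm{OPT}$. ∎

## 5 Conclusions and Future Work

The invariance of the agreement algorithm can be kept at a small price: exactly 2 for cluster deletion, and between $1+\sqrt2$ and 2.65 for correlation clustering. We have not determined the latter constant on general graphs, and we conjecture that it equals $1+\sqrt2$, as it does on vertex-transitive graphs. It also remains open whether an invariant algorithm can approach these ratios in a constant number of parallel rounds. Finally, it would be interesting to find the price of symmetry for per-vertex objectives [18] and for consensus clustering, where the input is a family of partitions [16].
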